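\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{tikz}
  \usetikzlibrary{automata}
\usepackage{cite}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ev}[1]{\mathit{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Complexity of Enforcing Nonblockingness when Modules Share Only a Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  If the modules of a discrete event system share only one event, a clock tick, then nonblockingness can be verified within the polynomial hierarchy. We ask whether it is also easier to enforce. For deterministic modules whose controllable events are observable, we show that the existence of a central nonblocking supervisor is EXPTIME-complete if the tick is observable and 2EXPTIME-complete if it is not. This is as hard as with arbitrary shared events, even if the tick never restricts what a module can do. The existence of nonconflicting local supervisors is PSPACE-complete under full observation, EXPSPACE-complete under partial observation with an observable tick, and undecidable with an unobservable tick.
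\end{abstract}

\section{Introduction}
  Nonblocking automata may block each other when they run in parallel. They cannot do so if their alphabets are disjoint, and hence the first nontrivial case is that of one shared event. It occurs in timed discrete event systems, where otherwise independent modules follow a common clock~\cite{BW94,SQC14}. Masopust~\cite{M18} singled this case out and showed that verifying nonblockingness is NP-hard for it. His technique also places the problem in the polynomial hierarchy (see Remark~\ref{rem-ver}), whereas the general problem is PSPACE-complete.

  When verification finds a conflict, the next task is to remove it by control. Does the restriction to one shared event help here as well? One might expect so, since a single event gives the modules no apparent way to exchange data. We answer the question for one central supervisor and for local supervisors, one for each module. The only requirement on the closed loop is nonblockingness. Throughout, the modules are deterministic and nonblocking, and controllable events are observable. Table~\ref{tab} lists the results.

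  \begin{table}[h]
    \centering
    \caption{Existence of nonblocking control with one shared event}
    \label{tab}
    \begin{tabular}{lll}
      \hline
      Observation & Central & Local\\
      \hline
      full & EXPTIME-compl. & PSPACE-compl.\\
      partial, tick observable & EXPTIME-compl. & EXPSPACE-compl.\\
      tick unobservable & 2EXPTIME-compl. & undecidable\\
      \hline
    \end{tabular}
  \end{table}

  In the central column, the number of modules is part of the input. The upper bounds there are the usual ones for arbitrary shared events, so the restriction gains nothing. The lower bounds hold even if the tick neither enables nor disables any event and is never refused. The modules are then coupled only by the need to be marked at the same moment. We also obtain an unconditional lower bound $m^{\Omega(n)}$ for $n$ modules of total size $m$, and we show that it is EXPTIME-complete to decide whether independent Markov decision processes can almost surely be brought to their targets simultaneously. In the local column, two modules suffice for all lower bounds.

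  For modular systems with unrestricted shared events, Gohari and Wonham~\cite{GW00} proved NP-hardness of supervisor design, and Rohloff and Lafortune~\cite{RL05} proved PSPACE-completeness of several verification and existence problems. Exponential and doubly exponential lower bounds for succinct games are classical~\cite{SC79,Reif84}, but the rules of those games refer to a common state. Masopust and Yin~\cite{MY19} showed that unobservable shared events raise modular opacity and related problems from PSPACE to EXPSPACE, using a growing number of such events. The EXPTIME lower bound for populations of Markov decision processes~\cite{MST19} uses actions that are broadcast to all processes. Decentralized control is undecidable in general~\cite{Tripakis04,Thistle05}. We are not aware of earlier results determining any entry of Table~\ref{tab}.

  Our main tool is Lemma~\ref{lem-main}, in which nonblockingness forces the supervisor itself to carry data between the modules, and to carry them correctly. Enforcing a move by the threat of a challenge is familiar from bisimulation games~\cite{JS08}. We further use the encoding of numbers by residues~\cite{SM73}, the comparison of configurations at an exponential distance~\cite{MS72}, and the backward reading of a computation due to Jan\v{c}ar and Sawa~\cite{JS07}. Our PSPACE lower bound is an adaptation of the one for unary alternating automata~\cite{Holzer95,JS07}, which also underlies lower bounds for synchronizing Markov decision processes~\cite{DMS19}.

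\section{Preliminaries}
  We refer to~\cite{CL08} for supervisory control and to~\cite{Pap94} for complexity theory. A DFA $\A$ over $\Sigma$ has a partial transition function, a generated language $L(\A)$, and a marked language $L_m(\A)$. It is \emph{nonblocking} if each string of $L(\A)$ has an extension in $L_m(\A)$. In a parallel composition, an event is executed jointly by all automata that have it in their alphabets, and a state is marked if all its components are. A \emph{box} is a set of tuples of the form $X_1\times\cdots\times X_n$.

  A \emph{clocked plant} consists of nonblocking DFAs $\A_1,\ldots,\A_n$, $n\ge2$, called \emph{modules}, whose alphabets satisfy $\Sigma_i\cap\Sigma_j=\{\tau\}$ for $i\ne j$, and of sets
  \[
    \Sigma_c\subseteq\Sigma_o\subseteq\Sigma=\textstyle\bigcup_i\Sigma_i
  \]
  of \emph{controllable} and \emph{observable} events. The event $\tau$ is the \emph{tick}, and the other events are \emph{private}. The projection $P$ erases the unobservable events. The plant is \emph{free-running} if every $L(\A_i)$ is closed under inserting and deleting ticks.

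  A \emph{supervisor} for a DFA $\A$ is a map $S$ that assigns to every string of observable events of $\A$ a set of events containing the uncontrollable ones. The closed loop $L(S/\A)$ is the least language that contains $\eps$ and contains $w\sigma$ whenever it contains $w$, $w\sigma\in L(\A)$, and $\sigma\in S(P(w))$. We put $L_m(S/\A)=L(S/\A)\cap L_m(\A)$, and call $S$ \emph{nonblocking} if each string of $L(S/\A)$ has an extension in $L_m(S/\A)$. Unobservable events cannot be disabled, and therefore the closed loop is normal:
  \begin{equation}\label{normal}
    P^{-1}P(L(S/\A))\cap L(\A)=L(S/\A)\,.
  \end{equation}

  Given a clocked plant, the \emph{central control problem} asks whether $\|_{i}\A_i$ has a nonblocking supervisor. The \emph{local control problem} asks whether there are supervisors $S_i$ for $\A_i$ that are \emph{nonconflicting}, meaning that $\|_i (S_i/\A_i)$ is nonblocking. Strings of the individual modules can be interleaved into a common string iff they have equally many ticks. Hence the $S_i$ are nonconflicting iff any strings $w_i\in L(S_i/\A_i)$, $i=1,\ldots,n$, with equally many ticks have extensions in $L_m(S_i/\A_i)$ with equally many ticks.

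  The \emph{estimate} of $w\in L(\A)$ is the set of states reached by the strings of $L(\A)$ with observation $P(w)$. Let $\hat\A$ be the DFA with the same languages as $\A$ in which $w$ leads to $(q,E)$, where $q$ is the state of $\A$ reached by $w$ and $E$ is the estimate of $w$. It is the accessible part of the composition of $\A$ with its observer.

  \begin{figure}[h]
    \centering
    \begin{tikzpicture}[auto,->,>=stealth,shorten >=1pt,node distance=2cm,
      every state/.style={minimum size=5mm},initial text=,
      every node/.style={font=\small}]
      \node[state,initial,initial where=above] (0) {};
      \node[state] (1) [left of=0] {};
      \node[state,accepting] (2) [right of=0] {};
      \path (0) edge[bend left=20] node {$\ev{go}$} (1)
            (1) edge[bend left=20] node {$\tau$} (0)
            (0) edge node {$\ev{stop}$} (2);
    \end{tikzpicture}
    \caption{The timer $\D$}
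    \label{fig-timer}
  \end{figure}

  \begin{example}\label{ex-timers}
    Take two fully observed copies of the timer of Fig.~\ref{fig-timer}, each with its own events $\ev{go}$ and $\ev{stop}$. Their composition blocks as soon as one goes and the other stops. Let only the private events of the second copy be controllable. A central supervisor removes the conflict by waiting for each decision of the first copy and repeating it in the second. A local supervisor of the second copy must initially enable $\ev{stop}$, because the first copy may stop at once. But the first copy may also go, and so there are no nonconflicting local supervisors.
  \hfill\IEEEQEDopen\end{example}

  \begin{remark}\label{rem-ver}
    Verification with one shared event is stated to be NP-complete in~\cite{M18}. The membership argument in the arXiv version tests the composition of the projections of the modules to $\{\tau\}$. This test does not suffice: in Example~\ref{ex-timers}, both projections generate and mark $\tau^*$. The matrix powering used there does give membership in $\Pi_2^p$. Indeed, the plant is nonblocking iff for every $t$ and all states $q_i$ reachable with $t$ ticks there is $t'$ such that every $q_i$ reaches a marked state with $t'$ ticks, and both numbers can be bounded by the number of state tuples. None of our proofs depends on these bounds.
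  \end{remark}

\section{Complexity of Nonblocking Control}
  We first fix the description of computations used in several reductions. Consider a deterministic one-tape Turing machine and an input $x$ of length $\ell$. Modify the machine so that it starts in cell $0$ of a blank tape, writes $x$ from its finite control, and repeats its last configuration forever. If it accepts, it does so in cell $0$, in a fixed state and over a fixed symbol.

  The set $Z$ of cell contents (a tape symbol, possibly with a state) has size $O(\ell)$. It contains the blank $\square$ and the initial and accepting contents $z_0$ and $z_+$ of cell $0$. A step of the machine is described by a function $f\colon Z^3\to Z$. For $N\ge 3$, $t\ge0$, and $j\in\ZZ_N$, define $c(0,0)=z_0$, $c(0,j)=\square$ for $j\neq0$, and
  \[
    c(t+1,j)=f\bigl(c(t,j-1),\,c(t,j),\,c(t,j+1)\bigr)\,.
  \]
  If the machine uses fewer than $N$ cells, then it accepts iff $c(T,0)=z_+$ for some $T$, and in that case the equality holds for every $T$ that is at least the running time. We always take $N=p_1\cdots p_k$ with pairwise coprime $p_i$, so that an element of $\ZZ_N$ is zero iff it is zero modulo every $p_i$.

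\subsection{Central Control Problem}
  A \emph{game} consists of an alphabet $\Gamma$, a list of nonempty subsets of $\Gamma$ called \emph{offers}, and DFAs $\B_1,\ldots,\B_k$ over $\Gamma$. A play builds a string, starting from $\eps$. In a round with current string $u$, the player names an offer $O$ with $uO\subseteq\bigcap_i L(\B_i)$, and the opponent appends a letter of $O$. The player wins a play if it is infinite, and wins the game if some strategy wins all plays. A \emph{monitored game} has in addition complete DFAs $\M_1,\ldots,\M_k$ over $\Gamma$, and the player must also ensure that no factor (contiguous substring) of the play belongs to $\bigcap_i L_m(\M_i)$.

  The automata of a game share all their letters. The following lemma removes this sharing.

  \begin{lemma}[From games to clocked plants]\label{lem-main}
    Given a game with $k$ DFAs $\B_i$, monitored or not, one can construct in polynomial time a free-running clocked plant with $k+1$ modules that has a nonblocking central supervisor iff the player wins. The tick is uncontrollable and all private events are observable. The tick is observable iff the game is not monitored.
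  \end{lemma}
  \begin{IEEEproof}
    The supervisor will copy every letter to the modules one by one. Each of its moves may be audited, which freezes the module concerned, and the plant can become marked only if exactly one module is frozen and its last move was correct. After an audit, the supervisor cannot repair anything, because a further move could be audited too. We build the modules in three layers.

    \emph{Cores.} There are $k+1$ cores, with pairwise disjoint alphabets of private events. Core $0$ is the \emph{leader}, with \emph{resting states} $\ZZ_2\times\Gamma$. Core $i\ge1$ is a \emph{follower}, with resting states $\ZZ_2\times Q_i$, where $Q_i$ is the state set of $\B_i$. We call the first component the \emph{bit}. Initially all bits are $0$, the leader holds an arbitrary letter, and follower $i$ holds the initial state of $\B_i$.

    A \emph{move} has an owner, a set of \emph{outcomes}, which are resting states of the owner, and a \emph{guard}, which is a box of resting states of all cores. There are two kinds of moves.
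    \begin{enumerate}
      \item For $r\in\ZZ_2$ and an offer $O$, the leader has a move with outcomes $(r+1,\gamma)$, $\gamma\in O$. Its guard requires that all bits equal $r$ and that, for every $i\geq1$, all letters of $O$ are defined in the state of $\B_i$ held by follower $i$.
      \item For $r\in\ZZ_2$ and a transition $(q,\gamma,q')$ of $\B_i$, follower $i$ has a move with the single outcome $(r+1,q')$. Its guard requires that the follower is in $(r,q)$ and the leader is in $(r+1,\gamma)$.
    \end{enumerate}
    For each move $\mu$, its owner gets a \emph{pending} state $\mu?$ and a \emph{frozen} state $\mu!$. A controllable event $\mu$ leads to $\mu?$ from every state in the owner's component of the guard. From $\mu?$, an uncontrollable \emph{audit} event leads to $\mu!$, and for every outcome a separate uncontrollable event leads to that outcome and \emph{completes} the move. Frozen states have no outgoing private events. Let $G_\mu$ be the guard of $\mu$ with the owner's component replaced by $\{\mu!\}$.

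    A move is \emph{legal} if the current tuple of core states lies in its guard. The cores do not prevent illegal moves. Suppose, however, that only legal moves are made and completed. If all bits agree, the legal moves are the leader's moves for the offers that the player may name. After one of them, each follower has exactly one legal move, which reads the letter now held by the leader, and the leader has no legal move until all followers have made theirs. Thus a round of the game corresponds to a move of the leader followed by one move of each follower. In particular, the numbers of moves completed by two followers never differ by more than one.

    \emph{Recorders.} A tick is defined in every state and leaves the cores unchanged. If the game is not monitored, this layer adds nothing else, and the \emph{goal boxes} are the boxes $G_\mu$.

    If the game is monitored, follower $i$ gets an additional component, which never disables an event. At the first tick, it stores the parity $r$ of the number of moves completed by the follower and starts $\M_i$. It then advances $\M_i$ by $\gamma$ whenever the follower completes a move for the letter $\gamma$. At the second tick, it keeps only the \emph{record} $(r,r',b)$, where $r'$ is the current parity, and $b\in\{0,1\}$ is $1$ iff $\M_i$ is in a marked state. The record never changes afterwards.

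    There is an \emph{alarm} if all followers have the same record and its last entry is $1$. The condition that all followers have records and there is no alarm is a union of $O(k)$ boxes $H$: either follower $1$ has $b=0$, or the record of some follower differs from that of follower $1$. The goal boxes are now the boxes defined by the conjunction of one $G_\mu$ and one $H$. In both cases, a tick leaves every tuple in a goal box unchanged.

    \emph{Marking.} List the goal boxes as tuples of sets. For each $i=0,\ldots,k$, append a dummy tuple whose $i$th set contains all states constructed so far for module $i$ and whose other sets are empty. Let the resulting list be $(F^j_0,\ldots,F^j_k)$, $j\in\ZZ_J$. Every module additionally counts ticks modulo $J$, and a state $(y,j)$ of module $i$ is marked iff $y\in F^j_i$.

    This completes the plant $\A$, which is free-running and is computable in polynomial time. Each module is nonblocking, since ticks bring its counter to its own dummy tuple. The counters of all modules agree, and no dummy tuple marks all modules at once. Hence a reachable marked state of $\A$ lies in a goal box, and from a reachable state in a goal box, ticks lead to a marked state.

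    \emph{Suppose that the player wins.} Fix a winning strategy. The supervisor ignores ticks. If all cores are resting, it enables exactly one legal move: the leader's move prescribed by the strategy if all bits agree, and the move of the first follower that is behind otherwise. If some core is not resting, it enables no move. Then all moves in the closed loop are legal, and at most one core is not resting.

    Any string of the closed loop can be extended so that some core is in a frozen state $\mu!$, and then by two ticks. The cores are now in $G_\mu$. In the monitored case, assume that there is an alarm. Equal parities imply equal numbers of completed moves, so all $\M_i$ have read, and accepted, the same factor of a play that follows the winning strategy. This is impossible. We have therefore reached a goal box, and the supervisor is nonblocking.

    \emph{Suppose that $S$ is a nonblocking supervisor.} Let $w\in L(S/\A)$ leave all cores resting. Since $w$ has a marked extension and every goal box has a frozen core, $w\tau^t\mu\in L(S/\A)$ for some $t\ge 0$ and some move $\mu$. We claim that $\mu$ is legal.

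    Append the audit event, which is uncontrollable, and take a marked extension in the closed loop. If it contains a further private event, then the first one is a move of another core. This move can be audited as well, which gives a string of $L(S/\A)$ with two frozen cores. Such a string has no marked extension, a contradiction. The extension thus consists of ticks only. It ends in a goal box with the frozen state $\mu!$, so the cores are in $G_\mu$. The other cores have not moved since $w$, which proves the claim.

    All outcome events of $\mu$ are uncontrollable, and each gives another string of the closed loop that leaves all cores resting. Repeating the argument, with the outcomes of the leader chosen by the opponent, we obtain a strategy whose plays are all infinite. This settles the unmonitored case.

    In the monitored case, the tick is unobservable, so by~\eqref{normal} we can always take $t=0$, and the strings built by the strategy contain no ticks. Assume that a play has a factor accepted by all $\M_i$. In the corresponding string, insert a tick at each of the two round boundaries that delimit the factor. The new string belongs to $L(\A)$, and hence to $L(S/\A)$ by~\eqref{normal}. It raises an alarm, which is permanent, and so it has no marked extension. This contradiction shows that the strategy is winning.
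  \end{IEEEproof}

  \begin{thm}[Central control, observable tick]\label{thm-exp}
    The central control problem for clocked plants with an observable tick is EXPTIME-complete. It is EXPTIME-hard even for fully observed free-running plants. Moreover, there is $\alpha>0$ such that, for every sufficiently large fixed $n$, no deterministic Turing machine solves it for such plants with $n$ modules in time $O(m^{\alpha n})$, where $m$ is the length of the input.
  \end{thm}
  \begin{IEEEproof}
    For membership, we recall the standard synthesis for $\A=\|_i\A_i$. Call a set $W$ of estimates \emph{safe} if, from every state of $\hat\A$ with estimate in $W$, all uncontrollable events lead to estimates in $W$, and some path with all estimates in $W$ leads to a marked state. By~\eqref{normal}, the estimates of the strings of a nonblocking closed loop form a safe set. Conversely, if a safe set contains the initial estimate, then the supervisor that disables exactly the events leaving it is nonblocking. The largest safe set is found by repeatedly deleting violating estimates, in time polynomial in the size of $\hat\A$. If all unobservable events are private, then the unobserved behaviors of the modules can be chosen independently, and every estimate is a box (cf.~\cite{MY19}). Hence $\hat\A$ has exponential size.

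    For hardness, we construct an unmonitored game that the player wins iff $c(N-1,0)=z_+$. The DFA $\B_i$ has the states $Z\times\ZZ_{p_i}\times\ZZ_{p_i}$, of which $(z_+,-1,0)$ is initial, and a sink with loops under all letters. In a state $(z,t,j)$, the letters act as follows.
    \begin{enumerate}
      \item For $a=(a_{-1},a_0,a_1)\in Z^3$, $1\le h\le k$, and $d\in\{-1,0,1\}$, the letter $(a,h,d)$ is defined if $f(a)=z$ and ($i\ne h$ or $t\ne0$). It leads to $(a_d,t-1,j+d)$.
      \item The letter $e_0$ is defined if $z=z_0$ and $t=j=0$. It leads to the sink.
      \item For $1\le h\le k$, the letter $e_h$ is defined if $z=\square$, $t=0$, and ($i\ne h$ or $j\ne0$). It leads to the sink.
    \end{enumerate}
    The offers are the sets $\{(a,h,d)\mid d=-1,0,1\}$ and the singletons $\{e_0\},\ldots,\{e_k\}$.

    By the Chinese remainder theorem, the states of the $\B_i$ outside the sinks jointly represent a triple $(z,t,j)$ with $0\le t<N$ and $j\in\ZZ_N$. If $t=0$, only the singletons can be named, and one of them can be named iff $z=c(0,j)$. If $t>0$, the player chooses any $a$ with $f(a)=z$, and the opponent continues from one of the triples $(a_d,t-1,j+d)$. By induction on $t$, the player wins from $(z,t,j)$ iff $z=c(t,j)$. The initial triple is $(z_+,N-1,0)$, as required.

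    For a machine running in exponential time, take the first $k$ primes, with $k$ polynomial in $\ell$ and so large that $N$ exceeds the time and space used. Lemma~\ref{lem-main} then gives EXPTIME-hardness.

    Finally, fix $n$ and put $k=n-1$ and $r=\lfloor n/2\rfloor-2$. By the time hierarchy theorem, some language is decidable on a multitape machine in time $O(\ell^{r+1})$ but not in time $O(\ell^r)$. A one-tape machine decides it in time $O(\ell^{2r+2})$. Let $p_i$ be the least power of the $i$th prime that is at least $\ell$. Then $p_i=O(\ell)$, and $N\ge\ell^{2r+3}$ is large enough for all but finitely many inputs. The reduction produces $n$ modules in time $O(\ell^\kappa)$, where the exponent $\kappa$ depends neither on $n$ nor on the machine. If $r\ge\kappa$, an algorithm running in time $O(m^{r/\kappa})$ would decide the language in time $O(\ell^r)$. We can thus take $\alpha=1/(3\kappa)$.
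  \end{IEEEproof}

  Under full observation, synthesis on the explicit composition takes time $m^{O(n)}$. It is therefore optimal up to a constant factor in the exponent, without any complexity assumption.

  \begin{remark}
    Timed models usually require that every cycle contains a tick~\cite{BW94}. EXPTIME-hardness persists under this requirement, with the tick still uncontrollable and defined in every state. In the unmonitored construction, let each outcome event lead to a fresh state whose only transition is a tick into the outcome. The proof of Lemma~\ref{lem-main} applies with one tick added after each outcome event, which the supervisor awaits before it enables the next move.
  \end{remark}

  The construction also has a probabilistic reading. Suppose that finite Markov decision processes, each with an initial state and a target set, run in lockstep. In every step, a controller that sees all states chooses a separate action for each process, and the processes make their transitions independently.

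  \begin{cor}[Rendezvous of independent processes]
    Given a list of such processes, it is EXPTIME-complete to decide whether the controller can ensure that, with probability one, there is a step in which all of them are in their target sets.
  \end{cor}
  \begin{IEEEproof}
    Almost-sure reachability is decidable in time polynomial in the size of the product~\cite{BK08}. For hardness, take the modules built in Lemma~\ref{lem-main} from the game of Theorem~\ref{thm-exp}, omit the pending states, and use the marked states as targets. Every step increments the counter. An action either leaves the core idle or is a move $\mu$ available in its state, which leads with equal probabilities to $\mu!$ and to each outcome.

    If the player wins, the controller makes one legal move per step, following the winning strategy, until a core is frozen. This happens almost surely, and idling then reaches the targets.

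    Conversely, let $W$ be the set of product states with equal counters from which the controller succeeds almost surely, and let the initial state be in $W$. No state of $W$ has two frozen cores. From a state of $W$ with one frozen core $\mu!$, a successful controller must therefore idle until it reaches the targets, so the cores are in $G_\mu$. From a state of $W$ with all cores resting, it must eventually make a move. The first time it does so, it moves only one core, and all successors lie in $W$. The frozen successor shows that the move is legal, and the other successors again have all cores resting. Hence the player can continue forever.
  \end{IEEEproof}

  Hiding the tick costs another exponential, even if nothing else is hidden.

  \begin{thm}[Central control, unobservable tick]\label{thm-2exp}
    The central control problem for clocked plants is 2EXPTIME-complete. It is 2EXPTIME-hard even for free-running plants in which the tick is the only unobservable event.
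  \end{thm}
  \begin{IEEEproof}
    The DFA $\hat\A$ has at most doubly exponential size, so membership follows as in Theorem~\ref{thm-exp}.

    The class 2EXPTIME equals alternating exponential space~\cite{CKS81}. Take an alternating one-tape machine with an exponential space bound, all of whose computations halt, and put the input into its finite control. We may assume that it starts in cell $1$ of a blank tape and stays within the cells $1,\ldots,N-1$, where $N$ is the product of the first $k$ primes and $k$ is polynomial in the length of the input. We may also assume that every nonrejecting configuration has two successors, given by local rules $f_0,f_1\colon Z^3\to Z$, where an accepting configuration is existential and is its own successor. The machine accepts iff the existential choices can avoid rejecting states forever.

    We define a monitored game. Its letters are the \emph{separators} $\exists_0,\exists_1,\forall_0,\forall_1$ and the \emph{cell letters} $(z,h)$, where $1\le h\le k$ and the content $z\in Z$ contains no rejecting state. The offers are $\{\forall_0,\forall_1\}$ and the singletons of all other letters.

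    Number the positions of a play from $0$. For $i\le k$, the DFA $\B_i$ counts positions modulo $p_i$, allows separators only at residue zero, and allows the letters $(z,i)$ only at nonzero residues. Consequently, separators stand exactly at the multiples of $N$, and any nonrejecting content can be written at any other position with a suitable $h$. We call the $N-1$ letters between consecutive separators a \emph{block}. The DFA $\B_{k+1}$ checks that the play starts with $\exists_0$, that the first block has contents $z_0\square\cdots\square$, where $z_0$ is the initial content of cell $1$, and that every later separator is existential or universal according to the last machine state that has occurred.

    For $i\le k$, the DFA $\M_i$ accepts the strings of length congruent to $2$ modulo $p_i$. The DFA $\M_{k+1}$ accepts the strings $\gamma\beta v\beta'$ such that $\gamma$ is a letter, $\beta$ and $\beta'$ are cell letters, $v$ contains exactly one separator, whose index is $b$, and
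    \[
      \beta'\ne f_b(\gamma,\beta,v_1)\,.
    \]
    Here $v_1$ is the first letter of $v$, cell letters stand for their contents, and separators stand for blanks. This DFA stores a constant number of letters and thus has polynomial size.

    If a factor of a play is accepted by all $\M_i$, then the distance from $\beta$ to $\beta'$ is a positive multiple of $N$. It equals $N$, since only one separator lies between them. Conversely, any two cell letters at distance $N$ that violate the local rule give such a factor. Hence a play has no such factor iff every block after the first is the successor of the preceding block selected by the separator between them. The player makes the existential choices, the opponent makes the universal ones, and a rejecting configuration cannot be written. The player therefore wins iff the machine accepts, and Lemma~\ref{lem-main} completes the proof.
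  \end{IEEEproof}

\subsection{Local Control Problem}
  Local supervisors cannot carry data between the modules. If they observe the tick, they can still agree on a plan in advance. A \emph{rule} $u$ assigns to every $i$ and every estimate $E$ of $\A_i$ a set $u_i(E)\subseteq\Sigma_i$ that contains $\Sigma_i\setminus\Sigma_c$. A \emph{schedule} is an infinite sequence $u^0u^1\cdots$ of rules. It defines local supervisors, of which the $i$th enables $u^t_i(E)$ after a string with $t$ ticks and estimate $E$.

  \begin{lemma}[Schedules suffice]\label{lem-sched}
    If a clocked plant with an observable tick has nonconflicting local supervisors, then it has nonconflicting local supervisors defined by a schedule.
  \end{lemma}
  \begin{IEEEproof}
    Let $S_1,\ldots,S_n$ be nonconflicting. Let $u^t_i(E)$ be the union of $\Sigma_i\setminus\Sigma_c$ and the sets $S_i(P(v))$ over all $v\in L(S_i/\A_i)$ with $t$ ticks and estimate $E$. The supervisors $S_i'$ defined by this schedule satisfy $L(S_i/\A_i)\subseteq L(S'_i/\A_i)$.

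    Call two strings \emph{alike} if they have equally many ticks and lead to the same state of $\hat\A_i$. We show by induction that every string of $L(S'_i/\A_i)$ is alike to a string of $L(S_i/\A_i)$. Let $w'\sigma\in L(S'_i/\A_i)$, where $w'$ has $t$ ticks, leads to $(q,E)$, and is alike to $w\in L(S_i/\A_i)$. If $\sigma$ is uncontrollable, take $w\sigma$. Otherwise, $\sigma\in S_i(P(v))$ for some $v\in L(S_i/\A_i)$ with $t$ ticks and estimate $E$. As $q\in E$, some $v'\in L(\A_i)$ with $P(v')=P(v)$ leads to $q$. It has $t$ ticks because the tick is observable, and it belongs to $L(S_i/\A_i)$ by~\eqref{normal}. Take $v'\sigma$.

    Now let $w_i'\in L(S_i'/\A_i)$ have equally many ticks, and choose alike strings $w_i\in L(S_i/\A_i)$. There are strings $v_i$ with equally many ticks such that $w_iv_i\in L_m(S_i/\A_i)\subseteq L_m(S'_i/\A_i)$. Alike strings of $L(S'_i/\A_i)$ have the same continuations, so $w_i'v_i\in L_m(S'_i/\A_i)$ for all $i$.
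  \end{IEEEproof}

  For the lower bounds, one of the two modules is the timer $\D$ of Fig.~\ref{fig-timer}, with $\ev{go}$ and $\ev{stop}$ controllable and the tick uncontrollable. The other is a \emph{job}, by which we mean a nonblocking DFA with two properties: its marked states have no outgoing transitions, and from a state in which $\tau$ is defined, no marked state is reachable without a tick. A supervisor $S$ for a job $\A$ is \emph{punctual} if it is nonblocking and all strings of $L_m(S/\A)$ have equally many ticks.

  \begin{lemma}[A job and a timer]\label{lem-job}
    Whether or not the tick is observable, a job $\A$ and the timer $\D$ have nonconflicting local supervisors iff $\A$ has a punctual supervisor.
  \end{lemma}
  \begin{IEEEproof}
    Given a punctual supervisor whose marked strings have $T$ ticks, let the supervisor of $\D$ enable only $\ev{go}$ until it has occurred $T$ times, and only $\ev{stop}$ afterwards. Every string of either closed loop then extends to a marked string with $T$ ticks, so the two supervisors are nonconflicting.

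    Conversely, let $S$ and $S'$ be nonconflicting supervisors for $\A$ and $\D$, and let some marked string of the composition have $T$ ticks. Then $L(S'/\D)$ contains $(\ev{go}\,\tau)^T\ev{stop}$ and its prefixes. No string of $L_m(S/\A)$ has $t<T$ ticks, for together with $(\ev{go}\,\tau)^t\ev{go}$ it would give a nonmarked deadlock. No string $w\tau\in L(S/\A)$ has $T+1$ ticks, for $w$ needs a further tick to become marked, and $(\ev{go}\,\tau)^T\ev{stop}$ allows none. Thus all strings of $L_m(S/\A)$ have exactly $T$ ticks. Every string of $L(S/\A)$ has $t\le T$ ticks, can be paired with $(\ev{go}\,\tau)^t$, and hence has a marked extension. So $S$ is punctual.
  \end{IEEEproof}

  \begin{thm}[Local control, observable tick]\label{thm-local}
    The local control problem is PSPACE-complete for fully observed clocked plants, and EXPSPACE-complete for clocked plants with an observable tick. Both lower bounds hold for two modules.
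  \end{thm}
  \begin{IEEEproof}
    For membership, we decide whether a nonconflicting schedule exists, which suffices by Lemma~\ref{lem-sched}. We work with tuples of states of $\hat\A_1,\ldots,\hat\A_n$, and denote the initial tuple by $x_0$.

    For a box $R$ and a rule $u$, let $C(R,u)$ be the set of tuples reachable from $R$ by private events enabled by $u$, and let $R'$ be the set of tuples reached from $C(R,u)$ by one tick enabled by $u$. Both sets are boxes, computed componentwise. We draw an edge from $R$ to $R'$ labeled $u$ if, from every tuple of $C(R,u)$, private events enabled by $u$ lead to a marked tuple or to a tuple in which the tick is defined and enabled. The empty box has a loop for every rule.

    Along a walk labeled $u^0\cdots u^{h-1}$ in this graph, consider the runs that start in its first box and obey $u^t$ after $t$ ticks. The definition of edges gives the following.
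    \begin{itemize}
      \item[($*$)] Every such run with fewer than $h$ ticks can be continued either to a marked tuple before the $h$th tick, or through the $h$th tick into the last box of the walk.
    \end{itemize}
    The walk \emph{serves} a tuple $x$ of its first box if such a run leads from $x$ to a marked tuple before the $h$th tick. We claim that a nonconflicting schedule exists iff there is a box $R$, reachable from $\{x_0\}$, such that every $x\in R$ is served by some closed walk at $R$.

    Given a nonconflicting schedule, let $R_0=\{x_0\}$, and let $R_t$ be the set of tuples that can be entered by the $t$th tick. Every string of the closed loop has a marked continuation, which has either no tick or a first tick. Hence there is an edge from $R_t$ to $R_{t+1}$ labeled $u^t$. Some box $R$ occurs infinitely often. If $x\in R=R_t$, then $x$ has a marked continuation from time $t$ on, and so it is served by the walk from $R_t$ to a sufficiently late occurrence of $R$.

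    Conversely, let $R$ be as in the claim. We build one closed walk $\pi$ that serves all of $R$. Start with any nonempty closed walk at $R$, which exists whether or not $R$ is empty, and treat the tuples $x\in R$ in turn. If the current walk does not serve $x$, then by ($*$) a run from $x$ reaches some $y\in R$ at its end. Append a closed walk that serves $y$. The longer walk serves $x$ and all tuples served before. Now take the schedule given by a walk from $\{x_0\}$ to $R$ followed by $\pi\pi\cdots$. By ($*$), every string of its closed loop can be extended to a marked tuple or to a tuple of $R$ at the start of a copy of $\pi$, and that tuple is served. This proves the claim.

    A nondeterministic algorithm guesses $R$ and a walk to $R$. For each $x\in R$ in turn, it then guesses a closed walk edge by edge, together with a run from $x$ to a marked tuple. It stores a constant number of boxes, rules, and tuples, and it checks an edge by going through the tuples of the box $C$ that belongs to the edge. The space used is polynomial in the sum of the sizes of the $\hat\A_i$. This sum is polynomial under full observation and exponential in general. Savitch's theorem gives both upper bounds.

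    For hardness, by Lemma~\ref{lem-job}, we construct a job that has a punctual supervisor iff $c(T,0)=z_+$ for some $T$. Its main states are $(i,z,j)$ with $1\le i\le k$, $z\in Z$, and $j\in\ZZ_{p_i}$. From the initial state, $k$ unobservable events lead to the states $(i,z_+,0)$. All other events are observable. A main state $(i,z,j)$ has the following continuations, through fresh intermediate states.
    \begin{enumerate}
      \item For each $a\in Z^3$ with $f(a)=z$, there is a controllable event $a$. It is followed by any of three uncontrollable events $d\in\{-1,0,1\}$ and then by a tick, which leads to $(i,a_d,j+d)$. We call $ad\tau$ a \emph{round}.
      \item For $0\le h\le k$, there is a controllable event $e_h$. We say that $e_0$ is \emph{true} if $z=z_0$ and $j=0$, and that $e_h$, $h\ge1$, is true if $z=\square$ and ($i\ne h$ or $j\ne0$). After $e_h$, an uncontrollable event $\ev{ok}$ leads to the only marked state. If $e_h$ is not true, then the string $\ev{late}\,\tau$ also leads there, where $\ev{late}$ is uncontrollable.
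    \end{enumerate}
    This DFA is a job. An observation $y$ consisting of $t$ rounds determines a pair $(z,j)\in Z\times\ZZ_N$ such that the main states consistent with $y$ are $(i,z,j\bmod p_i)$, $i=1,\ldots,k$. By~\eqref{normal}, a closed loop in which $y$ occurs reaches all of them under $y$. Some $e_h$ is true in all these states iff $z=c(0,j)$.

    If $c(T,0)=z_+$, the supervisor maintains $z=c(T-t,j)$. For $t<T$, it enables only the triple $a$ with $a_d=c(T-t-1,j+d)$. For $t=T$, it enables only one event $e_h$ that is true in all consistent states. This supervisor is punctual.

    Conversely, let $S$ be punctual with $T$ ticks, so that no string of the closed loop has more than $T$ ticks. We show that $z=c(T-t,j)$ for every observation $y$ of $t$ rounds in the closed loop, by downward induction on $t$. If $S(y)$ contains some $e_h$, then the continuation $\ev{ok}$ shows that $t=T$. No continuation $\ev{late}\,\tau$ can then be possible, so $e_h$ is true in all consistent states, and $z=c(0,j)$. Otherwise, since $S$ is nonblocking, $S(y)$ contains some $a$ with $f(a)=z$. All three observations $yad\tau$ occur in the closed loop. Hence $t<T$, and $a_d=c(T-t-1,j+d)$ by induction, which gives $z=c(T-t,j)$. For $t=0$ we obtain $c(T,0)=z_+$.

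    For a machine working in exponential space, take the first $k$ primes with a sufficiently large polynomial $k$. For a machine working in polynomial space, take $k=1$ and a polynomial $p_1=N$, and start the job directly in $(1,z_+,0)$. The plant is then fully observed.
  \end{IEEEproof}

  If the tick is hidden, the uncertainty of a supervisor about the time can grow without bound, and it can be used as a counter.

  \begin{thm}[Local control, unobservable tick]\label{thm-undec}
    The local control problem is undecidable, even for clocked plants with two modules in which the tick is the only unobservable event.
  \end{thm}
  \begin{IEEEproof}
    Consider a finite directed graph with a start node and a final node that has no outgoing edges. Each edge increments, decrements, or tests one of three integer counters, which are initially zero. A path from the start node to the final node is \emph{valid} if every counter is zero at each of its tests and at the end.

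    The existence of a valid path is undecidable, by reduction from the halting problem for two-counter machines~\cite{Minsky67}. We may assume that the machine empties its counters before it halts, and it only remains to express the condition that a counter $i\in\{1,2\}$ is positive. To do so, decrement $i$ and increment counter $3$ one or more times, test $i$, increment $i$ and decrement counter $3$ any number of times, and test counter $3$. If counter $3$ is zero on entry, both tests can be passed iff counter $i$ is positive, and passing them restores both counters. We may further assume that the final node is reachable in the graph from every node, since the other nodes lie on no valid path.

    We construct a job with main states $(v,i)$, where $v$ is a node and $i\in\{0,1,2,3\}$ is the \emph{watched} counter, with $0$ standing for none. Its events are the edges, which are controllable, an uncontrollable observable event $a$, and the unobservable tick. The transitions are given by the following strings, where strings leaving the same state share the intermediate states of their common prefix.
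    \begin{enumerate}
      \item From the initial state, $a^i\tau a^{3-i}$ leads to $(v_0,i)$, where $v_0$ is the start node.
      \item For an edge $e$ from $v$ to $v'$, the string $ea\tau^{1+\Delta}$ leads from $(v,i)$ to $(v',i)$. Here $\Delta\in\{-1,0,1\}$ is the effect of $e$ on counter $i$, and $\Delta=0$ if $i=0$.
      \item If this edge tests counter $i$, then in addition $e\tau a$ leads from $(v,i)$ to $(v',0)$.
    \end{enumerate}
    The main states of the final node are marked. The result is a nonblocking DFA. It is a job, because from every state in which $\tau$ is defined, each path to the next main state contains a tick.

    All marked strings that follow a path $e_1\cdots e_h$ have the same observation $aaa\,e_1a\cdots e_ha$. Each has $1+h+s$ ticks, where $s=0$ if no counter is ever watched, $s$ is the value of the watched counter at the test where the watching ends if there is such a test, and $s$ is the final value of the watched counter otherwise. All these possibilities occur, for every counter and each of its tests. Thus the marked strings that follow the path have equally many ticks iff the path is valid.

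    Given a valid path, the supervisor that always enables only its next edge is therefore punctual. Conversely, a punctual supervisor admits a marked string, and by~\eqref{normal} it admits all marked strings that follow the same path. This path is valid. The theorem now follows from Lemma~\ref{lem-job}.
  \end{IEEEproof}

\section{Conclusion}
  With one shared event, conflicts can be detected within the polynomial hierarchy, but deciding whether a central supervisor can remove them is as hard as for arbitrary modular systems. Efficient synthesis for modules with a common clock thus needs assumptions on the modules themselves, and not only on their alphabets. Lemma~\ref{lem-main} suggests where to look, since its marking depends on time with a period that grows with the input. We do not know the complexity for free-running plants if this period is bounded by a constant. We also leave open whether the EXPSPACE upper bound of Theorem~\ref{thm-local} extends to controllable events that are unobservable.

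\end{document}
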